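# Rotations versus Monoid Work for Noncommutative Prefix Scans in Bit-Reversed Homomorphic Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computation on packed ciphertexts pays both for cyclic rotations and for slotwise products. For $n=2^m$ monoid elements in bit-reversed order, Bkakria, Mbodj, Omar and Yaich compute all ordered prefixes with optimal depth $m$, an optimal $m$ rotations, and $2m-1$ packed compositions. We study how many compositions are needed. We use their model, in which public masks are free, and consider circuits that are correct for every monoid.

With $m\ge3$ rotations, the minimum is exactly $2m-3$, and depth $m$ suffices. With $m+r$ rotations, where $1\le r<m$, we use at most $m+m/(2^{2^r}-1)+2r$ compositions at depth at most $m+r+1$. One extra rotation thus lowers the leading constant from $2$ to $4/3$, and two lower it to $16/15$. No bounded number of extra rotations lowers it to $1$. The minimum total number of rotations and compositions is $2m+\Theta(\log\log m)$ when all offsets are signed powers of two. For arbitrary offsets it is at least $2m+\Omega((\log\log m)^{1/4})$.

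## 1 Introduction

**Two costs of a packed scan.** In schemes such as CKKS [CKKS17], arithmetic acts on all slots of a ciphertext at once, and cyclic rotations move data between slots. A prefix scan therefore has a rotation count $R$, a number $T$ of packed monoid compositions, and a composition depth $D$. For $2^m$ inputs in natural order, recursive doubling [KS73] gives the inclusive prefixes with $D=R=T=m$.

For bit-reversed inputs and outputs, the main theorem of Bkakria, Mbodj, Omar and Yaich [BMOY26] gives
$$D=m,\qquad R=m,\qquad T\le 2m-1,$$
and shows that the first two values are optimal. The trade-off with monoid work is left open there.

**Motivating application: radix carry.** Carry propagation on encrypted digits is an ordered scan [CPL25]. In the encoding used in [BMOY26], each composition needs a ciphertext multiplication and a conjugation. Most key switches in a rotation-optimal scan are therefore spent on compositions.

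**The key idea: retire copies on a geometric schedule.** The scan of [BMOY26] updates a block aggregate and a prefix in every slot. We let the slots of a small group share the prefix computation. One after another, they stop maintaining the aggregate. A retired slot uses its entry in the remaining aggregate gates to multiply the factors it has already received. Each earlier retiree can handle twice as many factors as the next one.

**Main theorem.** All statements hold for both inclusive and exclusive scans.

**Theorem 1.** *Let $m\ge3$. Consider bit-reversed scans on $2^m$ slots in the model of Section 3, with free masks and correctness for every monoid.*

*(a) The minimum of $T$ subject to $R=m$ is $2m-3$. It is attained with $D=m$.*

*(b) For $1\le r<m$, there is a scan using only the offsets $-2^j$, $0\le j<m$, with*
$$R=m+r,\qquad D\le m+r+1,\qquad T\le m+\left\lceil\frac{m-r}{2^{2^r}-1}\right\rceil+2r-2 .$$

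*(c) There is an absolute constant $C$ such that every scan with $R=m+r$, of any depth, satisfies*
$$T\ \ge\ m+m\cdot2^{-2^{C(r+1)^4}}-r-3 .$$
*One may replace $(r+1)^4$ by $r+1$ if all offsets are signed powers of two, or if every $2$-adic valuation $0,\dots,m-1$ occurs among them.*

**Corollary 2.** *In this model, the minimum of $R+T$ lies between $2m+\Omega((\log\log m)^{1/4})$ and $2m+O(\log\log m)$. Under either offset restriction in (c), it is $2m+\Theta(\log\log m)$.*

**Contributions.**

1. **Exact work at the rotation optimum.** Saving two gates is elementary. The matching lower bound rests on determining the order in which the offsets can occur.
2. **A scan with retiring copies.** The coefficient of $m$ in the excess work $T-m$ decays doubly exponentially in $r$. Only $m$ rotation keys are used.
3. **Rigidity near the optimum.** In any scan with $m+r$ rotations, all but $2^{O(r+1)}$ rotations act like sibling exchanges. This yields (c).

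**Comparison with the closest work.** To our knowledge, the bounds of [BMOY26] had not been improved. The table lists the bounds attained by each construction.

| Scan | $R$ | $D$ | $T$ | $T$ at $m=7$ | $T$ at $m=15$ |
|---|---|---|---|---|---|
| [BMOY26] | $m$ | $m$ | $2m-1$ | 13 | 29 |
| Theorem 1(a) | $m$ | $m$ | $2m-3$ | 11 | 27 |
| Theorem 1(b), $r=1$ | $m+1$ | $m+2$ | $m+\lceil(m-1)/3\rceil$ | 9 | 20 |
| Theorem 1(b), $r=2$ | $m+2$ | $m+3$ | $m+\lceil(m-2)/15\rceil+2$ | 10 | 18 |

**Scope and limitations.** The lower bounds do not cover circuits that exploit identities of one particular monoid. The scan in (b) stores $O(m)$ vectors, whereas that of [BMOY26] has two persistent states. We prove operation counts and report no timings.

**Organization.** Sections 2 and 3 give an overview and the model. Section 4 proves the lower bounds, Section 5 gives the constructions, and Section 6 applies them to carry propagation.

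## 2 Technical Overview

### 2.1 Why one more rotation gives $4m/3$

A prefix is a product of about $m$ block aggregates, at most one per level. Positions $2j$ and $2j+1$ need the same factors except at the bottom level. Assign the lower $2m/3$ levels to the odd position and the upper $m/3$ levels to the even one.

The even position maintains its aggregate throughout and multiplies its factors in $m/3$ auxiliary gates. The odd position retires at level $2m/3$. It can then use the last $m/3$ aggregate gates as well as the auxiliary gates, which is enough for its factors. A final rotation exchanges the two partial products.

A cyclic rotation does not quite keep the two classes of positions apart, so a few odd positions must remain active. These turn out to have no factors to multiply.

### 2.2 Why retirement is necessary

With few extra rotations, each copy of a block aggregate can serve only a few nearby prefixes. A slot that keeps forwarding aggregates has little capacity left for those prefixes. Hence many slots must retire whenever the remaining gate budget shrinks by a sufficiently large factor.

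During a run of sibling exchanges, a slot that loses its aggregate cannot regain it. This limits how often the budget can shrink, and so bounds $T-m$ from below. An entropy argument shows that every scan with few extra rotations consists mostly of such runs.

## 3 Model and Preliminaries

### 3.1 Packed prefix circuits

Let $n=2^m$ with $m\ge3$, and let $L(i)$ be the $m$-bit reversal of $i$. Write $i_d$ for bit $d$ of $i$. The input $x_i$ belongs to a monoid with identity $e$ and is stored at the *address* $L(i)\in\mathbb Z_n$. Put $[a:b]=x_a\cdots x_b$. Output $i$ must appear at address $L(i)$. It is $[0:i]$ in an inclusive scan and $[0:i-1]$ in an exclusive scan.

As in [BMOY26], circuits are acyclic and data independent. They start from the input vector and the all-$e$ vector. Copying and slotwise selection by public masks are free. The charged gates are
$$\operatorname{Comp}(U,V)[p]=U[p]\,V[p],\qquad \operatorname{Rot}_\delta(U)[p]=U[p-\delta].$$
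There are $T$ gates of the first kind and $R$ of the second. The depth $D$ is the largest number of compositions on a directed path. One circuit must work for every monoid. We use the bounds $T\ge D\ge m$ and $R\ge m$ of [BMOY26].

### 3.2 Blocks and levels

A *level-$d$ block* is an interval $[u2^d,(u+1)2^d)$, which we identify with its ordered product. Let $H_d$ be the subgroup of $\mathbb Z_n$ of order $2^d$. Set $H_d=\{0\}$ for $d<0$ and $H_d=\mathbb Z_n$ for $d>m$. Elements of $H_{d+1}\setminus H_d$ have *level* $d$; their $2$-adic valuation is $m-1-d$.

The addresses of a level-$d$ block form a coset of $H_d$. Adding an element of level $d$ exchanges the cosets of sibling level-$d$ blocks. The *cut* between positions $b-1$ and $b$ has level $\nu_2(b)$, which is also the level of $L(b)-L(b-1)$. Elements of pairwise different levels, all at least $d$, have distinct subset sums modulo $H_d$.

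If $y_d=1$, let $C_d(y)$ be the lower sibling of the level-$d$ block containing $y$. Otherwise put $C_d(y)=e$. Then
$$[0:y-1]=C_{m-1}(y)\cdots C_0(y), \tag{1}$$
and the nonempty factors are the maximal blocks inside $[0,y)$.

### 3.3 Messages and routes

For lower bounds, we evaluate the circuit on distinct letters of a free monoid. Fix a topological order of all gates. The rotations, with offsets $\delta_1,\dots,\delta_R$, are the *rounds*. Let $\Sigma_t$ be the set of subset sums of $\delta_1,\dots,\delta_t$. A *signed sum* has coefficients in $\{-1,0,1\}$.

Entry $q$ of the vector rotated in round $t$ is the *message* sent by slot $q$. A slot *holds* its input letter and the letters of all messages it has received.

Each output unfolds into a tree in which every letter of the prefix appears once. Using free selections, replace by $e$ all operand entries that occur in no such tree. Every value is then an interval of letters or is empty. The *route* $S(a,i)$ is the set of rounds on the path from $x_a$ to output $i$.

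**Lemma 3 (Routes).**

*(a) If slot $q$ holds $x_a$ after round $t$, then $L(a)\in q-\Sigma_t$. A message of round $t$ has at most $2^{t-1}$ letters.*

*(b) $L(i)-L(a)=\sum_{t\in S(a,i)}\delta_t$.*

*(c) Fix $i$, $t$ and $P\subseteq\{t+1,\dots,R\}$. The letters with $S(a,i)\cap[t,R]=\{t\}\cup P$, if there are any, are exactly the letters of one message of round $t$.*

*Proof.* Parts (a) and (b) hold because only rotations change addresses. The letters in (c) all pass through the message sent by slot $L(i)-\delta_t-\sum_{s\in P}\delta_s$. This message occurs once in the tree, since letters do not repeat. All its letters therefore share the rest of the path. ∎

## 4 Lower Bounds and Rigidity

### 4.1 Exact work with $m$ rotations

Assume $R=m$. Appending one composition makes an exclusive scan inclusive without changing its messages. The routes to the last inclusive output show that the $2^m$ subset sums cover $\mathbb Z_n$, so they are distinct, as observed in [BMOY26]. Thus $L(i)-L(a)$ determines $S(a,i)$.

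**Lemma 4 (Order of the offsets).** *We have $\Sigma_t=H_t$ for $t\le m-2$. Moreover, either (I) $\Sigma_{m-1}=H_{m-1}$, or (II) $\delta_{m-1}\equiv3$ and $\delta_m\equiv2\pmod4$.*

*Proof.* We may assume the scan is inclusive. Suppose $\Sigma_t=H_t$ with $t\le m-3$. By distinctness, $\delta_{t+1}$ has some level $j\ge t$. Assume for a contradiction that $j>t$. Number the level-$t$ blocks $0,\dots,n'-1$, where $n'=2^{m-t}\ge8$.

Given an output $i$, assign to each block the unique subset of $\{t+1,\dots,m\}$ whose sum moves its coset to $L(i)+H_t$. The blocks whose subsets contain $t+2$ form $n'/4$ pairs, the subsets in a pair differing only in $t+1$. By Lemma 3(c), a pair contained in $[0,i]$ is a message. Its two blocks are then adjacent.

For $i=n-1$, every pair therefore surrounds its own cut of level $j$. There are $n'/2^{j-t+1}$ such cuts. Hence $j=t+1$, and the pairs are all the sets $\{4c+1,4c+2\}$.

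Passing to $i=n-1-2^t$ changes $L(i)$ by an element of level $t$. This replaces each block by its sibling. Now $\{0,3\}$ is a nonadjacent pair inside $[0,i]$, a contradiction. So $j=t$ and $\Sigma_{t+1}=H_{t+1}$.

The last two offsets have distinct subset sums modulo $4$, so one is odd and the other is $2$ modulo $4$. If $\delta_{m-1}\equiv2$, we have (I). Suppose instead that $\delta_m\equiv2$. The four quarters of $[0,n)$ occupy the residues $0,2,1,3$. The message received by output $n-1$ in round $m$ consists of the residues $1$ and $1-\delta_{m-1}$. It is an interval only if $\delta_{m-1}\equiv3$. ∎

**Theorem 5 (Work at the rotation optimum).** *If $R=m$, then $T\ge2m-3$.*

*Proof.* Put $z=n/2-1$ in case (I) and $z=3n/4-1$ in case (II). Let $i=z-1$ for an inclusive scan and $i=z$ for an exclusive scan. Slot $q=L(i)$ must output $[0:z-1]$. We count the compositions needed at this slot.

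Let $2\le t\le m$, excluding $t=m-1$ in case (II). The route $\{t,m\}$ leads from $q$ to an output beyond $z$. All letters with addresses in $q-\Sigma_{t-1}$ have indices at most $z$. By uniqueness of routes, they form the message of $q$ in round $t$.

These messages have different lengths and contain both $x_i$ and $x_z$. Slot $q$ never receives $x_i$, because no nonempty subset sum vanishes. It must therefore compose these messages itself. This takes $m-1$ gates in case (I) and $m-2$ in case (II).

Next classify the letters of $[0:z-1]$ by the last round of their route, with the empty route as a separate class. In case (I) there are $m-1$ classes. In case (II) there are $m-2$ classes in the third quarter and one for each earlier quarter, so $m$ in total. Joining the classes takes $m-2$ or $m-1$ gates, respectively. Their values at $q$ do not contain $x_z$, so these gates differ from those already counted. Both totals are $2m-3$. ∎

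### 4.2 Rigidity with extra rotations

From now on, $R=m+r$ and $\kappa=2r+4$. Let $\bar r\ge r$ be $R$ minus the number of different levels among the offsets. Implied constants are absolute.

**Lemma 6 (Long messages).** *For $0\le t\le R$, the set $\Sigma_t$ contains a coset of $H_{t-\kappa}$. Hence a uniformly random subset of $\delta_1,\dots,\delta_t$ has its sum in that coset with probability at least $2^{-\kappa}$.*

*Proof.* This is trivial for $t\le\kappa$. Otherwise put $j=t-\kappa+1$, and suppose no message of the first $t$ rounds is longer than $2^j$. After round $t$, each slot then holds at most $2^j+(t-j)2^j=\kappa2^j$ letters. The last output draws on at most $2^{R-t}$ slots at that time. Thus
$$n-1\le\kappa2^{R-\kappa+1}=n\,\frac{r+2}{2^{r+2}}\le\frac n2,$$
which is false. So some message is longer than $2^j$ and contains a level-$(j-1)$ block. Apply Lemma 3(a). ∎

Call round $t$ *early* if $\delta_t\notin H_{t+4}$. The next lemma uses a Littlewood–Offord estimate for residues, of the kind proved in [VW91, Gri93]. We include the standard Fourier argument.

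**Lemma 7 (Early rounds of one level).** *At most $4^{\kappa+1}$ early rounds have any given level $j$.*

*Proof.* Suppose there are $u\ge1$ of them. They lie among the first $t=j-4$ rounds, and we may assume $t>\kappa$. Each of their offsets generates the cyclic group $H_{j+1}/H_{t-\kappa}$, of order $q=2^{\kappa+5}$. In Lemma 6, condition on the choices for all other rounds. Fourier inversion and Hölder's inequality give
$$2^{-\kappa}\le\frac1q\sum_{x=0}^{q-1}\Bigl|\cos\frac{\pi x}{q}\Bigr|^u\le\frac1q+\int_{\mathbb R}\exp(-u\pi^2y^2/2)\,dy\le\frac1q+\frac1{\sqrt u}.$$
The claim follows. ∎

**Proposition 8 (Regular rounds).** *There is an integer $k$ with $\kappa\le k=O(\min\{\bar r+1,\kappa^4\})$, and a set of* regular *rounds omitting only $2^{O(\kappa)}$ rounds, with the following properties. Each regular round $t$ has a nonzero offset, and if its level is $d$, then:*

*(i) no signed sum of $\delta_1,\dots,\delta_{t-1}$ has level $d$, and $d-3\le t\le d+\kappa+1$;*

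*(ii) if round $t+1$ is regular, its offset has level $d+1$;*

*(iii) the sets of rounds whose sums lie in any given coset of $H_d$ have at most $2^k$ different intersections with $[t,R]$.*

*Proof.* **Step 1: calm rounds.** Choose $a\in[0,n/2)$ and $i\in[n/2,n)$ uniformly and independently. View $S=S(a,i)$ as a bit vector. Given either of $a$ and $i$, the vector $S$ determines the other. With $\operatorname{Ent}$ denoting entropy in bits, we get $\operatorname{Ent}(S\mid a)=\operatorname{Ent}(S\mid i)=m-1$. Define
$$\lambda_t=\bigl(1-\operatorname{Ent}(S_t\mid a)\bigr)+\bigl(1-\operatorname{Ent}(S_t\mid i,S_{>t})\bigr).$$
Both terms are nonnegative. Subadditivity and the chain rule give $\sum_t\lambda_t\le2r+2$.

Go through the rounds in order, and mark a round whenever the sum of the $\lambda_t$ since the previous mark exceeds $1/40$. Also mark round $R$. There are $O(\kappa)$ marks, and every run of unmarked rounds has sum at most $1/40$. Call $t$ *calm* if neither $t$ nor $t+1$ is marked.

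Let $t$ be calm and early, and let $t_0$ be the preceding mark, or $0$ if there is none. We claim that
$$\delta_t\in\Sigma_{t_0}-\Sigma_{t_0}+H_{t+4}. \tag{2}$$
Consider three events.

- $S_{t+1}=1$. This has probability at least $1/3$, because $\operatorname{Ent}(S_{t+1})\ge39/40$.
- Given the observed value of $(i,S_{>t})$, the vector $(S_{t_0+1},\dots,S_t)$ has entropy greater than $t-t_0-1$. By Markov's inequality, this fails with probability at most $1/40$.
- The position $a$ is not among the first or last $2^t$ positions of its level-$(t+4)$ block. Since $t$ is early, $t+4\le m-1$, so this fails with probability $1/8$.

Some outcome satisfies all three. The letters consistent with its value of $(i,S_{>t})$ lie in one message of length at most $2^t$, and hence in one level-$(t+4)$ block. Their routes realize more than half of all patterns on $(t_0,t]$. Two of these patterns differ only at $t$. Subtracting the two route sums proves (2).

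**Step 2: splitting the offsets.** We write $\delta_t=\gamma_t+\sigma_t$ with $\sigma_t\in H_{t+4}$, by induction on $t$.

- If $t$ is not early, set $\gamma_t=0$.
- If $t$ is early and not calm, set $\gamma_t=\delta_t$ and call this element a *generator*.
- Otherwise, (2) gives $\delta_t\equiv\sum_{s\le t_0}\varepsilon_s\delta_s\pmod{H_{t+4}}$ with $\varepsilon_s\in\{-1,0,1\}$. Set $\gamma_t=\sum_{s\le t_0}\varepsilon_s\gamma_s$.

There are $g=O(\kappa)$ generators, and each $\gamma_t$ is expressed as an integer combination of them. Let $K_h$ be $2$ plus the total $\ell_1$-norm of these coefficient vectors up to the $h$th mark, with $K_0=2$.

Suppose the signed sums of these $\gamma_t$ have $v$ different levels, and choose one sum of each level. The chosen elements have $2^v$ distinct subset sums. Therefore $2^v\le(2vK_h+1)^g$, which gives $v=O(\kappa\log(\kappa K_h))$.

In an early round, $\delta_t$ and $\gamma_t$ have the same level. By Lemma 7, at most $4^{\kappa+1}v$ calm early rounds lie between this mark and the next. At most two generators are added up to and including the next mark. Thus $K_{h+1}\le(2+4^{\kappa+1}v)K_h$, and
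$$\log K_{h+1}\le\log K_h+\log\log K_h+O(\kappa).$$
After $O(\kappa)$ marks, $\log K_h=O(\kappa^2)$.

Let $\Gamma$ be the set of subset sums of all the $\gamma_t$, and $V$ the set of levels of their signed sums. We have shown that
$$|\Gamma|\le2^{O(\kappa^3)},\qquad |V|=O(\kappa^3).$$
By Lemma 7, there are $2^{O(\kappa)}$ early rounds in total.

**Step 3: few jumps.** Let $J_t\ge0$ be minimal with $\sigma_1,\dots,\sigma_t\in H_{J_t}$. Thus $J_0=0$ and $J_t\le t+4$. Call $t$ a *record* if $J_t>J_{t-1}$, and a *jump* if $J_t\ge J_{t-1}+2$. The level of a record is the level $J_t-1$ of $\sigma_t$.

Suppose a calm jump $t$ has level $j\le m-3$, with $j-1,j,j+1\notin V$. A signed sum of $\delta_1,\dots,\delta_t$ has the form $\gamma+\varepsilon\sigma_t+h$. Here $\varepsilon$ is the coefficient of $\delta_t$, $h\in H_{j-1}$, and $\gamma$ either lies in $H_{j-1}$ or has level at least $j+2$. Such a sum never has level $j-1$ or $j+1$. It lies in $H_{j-1}$ only if $\varepsilon=0$.

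Let $Y$ be the union of the level-$(j-1)$ blocks adjacent to cuts of level $j+1$. Then $\Pr[a\in Y]=1/4$. Each of these blocks is bounded by cuts of levels $j-1$ and $j+1$. A message of round $t+1$ that meets $Y$ is therefore confined to one such block, and the routes of its letters agree at $t$. Hence
$$\Pr[a\in Y,\ S_{t+1}=1]\le1-\operatorname{Ent}(S_t\mid i,S_{>t})\le1/40 .$$
So $\Pr[S_{t+1}=1\mid a\in Y]\le1/10$. A bit with this bias has entropy below $1/2$, which gives $\operatorname{Ent}(S_{t+1}\mid a)<7/8$. This contradicts $\lambda_{t+1}\le1/40$.

Different records have different levels. The number of jumps is therefore at most $O(\kappa)+3|V|=O(\kappa^3)$.

**Step 4: the regular rounds.** If $j\notin V$ and $J_{t-1}\le j<m$, then no signed sum of $\delta_1,\dots,\delta_{t-1}$ has level $j$. Lemma 6 then gives
$$j\ge t-1-\kappa. \tag{3}$$

Take a level $j\notin V$ that is not the level of a record. Let $t$ be the first round with $J_t>j$, or $R+1$ if there is none. Then $t$ is a jump or equals $R+1$, and $t-1-\kappa\le j\le t+3$. So only $O(\kappa^4)$ levels are not record levels. It follows that only $O(\kappa^4)$ rounds are not records.

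Declare $t$ regular if it is not early, $J_t=J_{t-1}+1$, and $J_{t-1}\notin V$. This omits $2^{O(\kappa)}$ rounds. In a regular round, $\delta_t=\sigma_t$ has level $d=J_{t-1}$. Properties (i) and (ii) follow from (3), the sentence preceding it, and $J_t\le t+4$.

**Step 5: property (iii).** We give two bounds, and take $k$ to be the smaller exponent, increased to $\kappa$ if necessary.

For the first, fix the sum of the $\gamma_s$ over the set, and fix which nonrecord rounds the set contains. There are $2^{O(\kappa^4)}$ choices. The $\sigma_s$ with $s<t$ lie in $H_d$, and the records from $t$ onward have different levels, all at least $d$. The coset therefore determines which of those records belong to the set.

For the second, designate one round for each level that occurs among the offsets. Fix which of the other $\bar r$ rounds the set contains. The coset then determines its designated members of level at least $d$. It remains to count the designated rounds from $t$ onward whose level is below $d$.

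The designated rounds before $t$ of level at least $d$ have distinct subset sums modulo $H_d\supseteq H_{t-1-\kappa}$. By Lemma 6, there are at most $\kappa$ of them. So at least $t-1-\bar r-\kappa\ge d-4-\bar r-\kappa$ designated rounds of level below $d$ precede $t$. At most $\bar r+\kappa+4$ remain, and we obtain the bound $2^{2\bar r+\kappa+4}$. ∎

### 4.3 The work lower bound

A *stretch* is a maximal run of consecutive regular rounds. Its levels form an interval $[d_0,d_1]$, and we call its round of level $d$ *step $d$*. Put $Z=\max\{R,T\}+3$.

**Lemma 9 (Few windows in a stretch).** *There is an integer $\Lambda=2^{\Theta(k)}$ for which the levels of any stretch contain at most $2^{4k+8}$ disjoint windows. Here a* window *is an integer interval $[\alpha,\beta)$ with $Z-\alpha=\Lambda(Z-\beta)$.*

*Proof.* Put $n_1=2^{d_1+1}$ and erase all letters of index at least $n_1$. Values remain intervals, and outputs below $n_1$ are unaffected. We use two consequences of Proposition 8(i).

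**(F1)** *Before step $d$, the letters held by a slot lie in one level-$d$ block.* Their address differences have no level in $[d,d_1]$, and higher levels are excluded by the erasure.

**(F2)** *Suppose two routes to one output agree from step $d$ onward, and $d_0\le c\le d$. Their letters lie in the same level-$c$ block exactly when the routes agree from step $c$ onward.* One direction is (F1). For the other, let the last disagreement be at step $s\ge c$. The address difference is an element of level $s$ plus a signed sum that does not have level $s$. Its level is therefore at least $s$.

Call a message of step $d$ *complete* if it is a level-$d$ block. Set $\theta=2k+3$, fix a window, and write $W=\beta-\alpha$. We will choose $\Lambda$ large enough that $W\ge2\theta$. Consider the $n_1(W-\theta)/2$ pairs $(y,d)$ with
$$0\le y<n_1,\qquad \alpha+\theta\le d<\beta,\qquad y_d=1 .$$
For each pair, let $i\in\{y-1,y\}$ be the output whose value is $[0:y-1]$.

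*Each pair needs a complete message.* By Proposition 8(iii), at least $2^{d-k}$ letters of $C_d(y)$ have the same route to $i$ from step $d$ onward. Just before that step, their paths are at a common slot. By (F1), this slot held at most $2^{d-k-1}$ letters before step $d-k-1$. The others arrived in at most $k+1\le2^k$ messages.

One of these messages therefore contains at least $2^{d-2k-1}$ letters of $C_d(y)$, and hence a subblock of $C_d(y)$ of level $d-\theta+1$. By (F2), the routes within each half of this subblock agree from step $d-\theta$ onward, and the two halves disagree at that step. By Lemma 3(c) and (F1), one half is a complete message in the tree of output $i$.

Let $\mu(y,d)$ be the last complete message on the path from this one to the root. It is a block inside $[0,y)$ that meets $C_d(y)$, so it lies inside $C_d(y)$. Its level belongs to $[d-\theta,d]\subseteq[\alpha,\beta)$.

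*Each message serves few pairs.* Suppose a given message of step $c$ is $\mu(y,d)$, and fix one of its letters $x_a$. Then $L(i)-L(a)\in H_{d+1}\subseteq H_{c+\theta+1}$, which is a union of at most $2^{\theta+1}$ cosets of $H_c$. By Proposition 8(iii), there are at most $2^{k+\theta+1}$ possible routes from step $c$ onward. Each determines $i$ and hence $y$. It also determines $d$, since the blocks $C_d(y)$ are disjoint. So one message serves at most $2^{k+\theta+1}$ pairs.

*Most receivers stay busy.* Let $F_d$ be the set of slots holding an entire level-$d$ block before step $d$. For $d=d_1+1$, use the time just after step $d_1$. By (F1), a slot of $F_{d+1}$ belongs to $F_d$ and receives a complete message in step $d$. The number $f_d$ of complete messages in that step thus satisfies
$$|F_{d+1}|\le f_d\le|F_d| .$$
Before step $d_0$, each letter is held by at most $2^{d_0+\kappa}$ slots. Hence $|F_{d_0}|\le2^kn_1$.

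Put $X=|F_\alpha|-|F_\beta|$. Call a slot of $F_\beta$ *steady* if it sends a complete message at every step of the window. At most $\sum_{d=\alpha}^{\beta-1}(|F_d|-f_d)\le X$ slots of $F_\beta$ are not steady. Every steady slot also receives a complete message at each step. Consequently, at most $2X$ complete messages per step go to slots that are not steady.

*A steady slot receives few of the messages $\mu(y,d)$.* Let $q$ be steady. It sends $2^\alpha$ letters at step $\alpha$, so at least $\alpha$ compositions precede that step. For each $\alpha<c<\beta$, (F1) shows that $q$ must compose its level-$c$ block after step $c-1$. Hence at most $T-\beta+1$ compositions after step $\alpha$ have a value at $q$ that is not a block.

Suppose $q$ receives $\mu(y,d)$ at step $c$. Follow the tree toward the root for as long as the path stays at $q$ and the value is a block. The last such value $U$ lies in $C_d(y)$, so its level is between $c$ and $c+\theta$. There are three possibilities.

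- $U$ is an operand of one of the at most $T-\beta+1$ compositions above.
- $U$ is the output at $q$.
- $U$ is a message of $q$. By the choice of $\mu(y,d)$, this message is not complete, so it is sent after the window. By Proposition 8(i), at most $R-\beta+4$ rounds follow the window.

This leaves at most $3(Z-\beta)$ choices for $U$, each compatible with at most $\theta+1$ steps $c$.

*Counting.* Combining these bounds gives
$$\frac{n_1(W-\theta)}2\le2^{k+\theta+1}\Bigl(2XW+3(\theta+1)(Z-\beta)\,2^kn_1\Bigr).$$
We have $W=(\Lambda-1)(Z-\beta)$. Take $\Lambda=2^{C'k}$ for a sufficiently large absolute integer $C'$. The left side is then at least $n_1W/4$, and the second term on the right contributes at most $n_1W/8$. Therefore $X\ge2^{-3k-8}n_1$. The values of $X$ for disjoint windows sum to at most $|F_{d_0}|\le2^kn_1$, which proves the lemma. ∎

**Theorem 10 (Global work bound).** *Every scan satisfies*
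$$\max\{R,T\}-m+3\ \ge\ m\cdot2^{-2^{O(\min\{\bar r+1,\,(r+1)^4\})}} .$$

*Proof.* Put $\xi=Z-m$. The intervals
$$[Z-\xi\Lambda^{s+1},\,Z-\xi\Lambda^s),\qquad 0\le s<\lfloor\log_\Lambda(Z/\xi)\rfloor,$$
are disjoint windows in $[0,m)$. Regular rounds have different levels. There are therefore $2^{O(\kappa)}$ stretches, and together they cover all but $2^{O(\kappa)}$ levels.

A window that lies in no stretch contains an uncovered level or the top level of a stretch. There are $2^{O(\kappa)}$ such windows. By Lemma 9, there are $2^{O(k)}$ others. Hence $\log_2(Z/\xi)\le2^{O(k)}$, and $Z\ge m$ gives the claim. ∎

*Proof of Theorem 1(c).* Since $T\ge m$, we have $\max\{R,T\}\le T+r$. Theorem 10 then gives the general bound. If every valuation occurs, then $\bar r=r$.

Suppose finally that all offsets are signed powers of two. If a level is used $c\ge1$ times, those offsets have at most $c+1\le2(3/2)^{c-1}$ subset sums. The subset sums of all the offsets cover $\mathbb Z_n$, so
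$$2^m\le2^{R-\bar r}(3/2)^{\bar r}.$$
Thus $(4/3)^{\bar r}\le2^r$, and $\bar r\le3r$. ∎

## 5 Replicated Scans with Retiring Copies

### 5.1 Sibling copies and the rotation-optimal scan

Let $A_d(i)$ be the level-$d$ block containing $i$. Step $d$ uses the offset $-2^{m-d-1}$, so position $i$ reads from
$$\pi_d(i)=L^{-1}\bigl(L(i)+2^{m-d-1}\bigr).$$
This addition flips logical bit $d$. If that bit was $1$, a carry moves through bits $d-1,d-2,\dots$, turning ones into zeros until it meets a zero. Bits above $d$ are unchanged.

Thus $A_d(\pi_d(i))$ is the sibling of $A_d(i)$. Receiving it gives position $i$ the factor $C_d(i)$ by selection, and gives $A_{d+1}(i)$ by one composition with publicly ordered operands. This is the sibling-copy step of [BMOY26] with the direction of rotation reversed. The direction matters in Section 5.2.

*Proof of Theorem 1(a).* The lower bound is Theorem 5. For the construction, let $P_d(i)$ be the required prefix restricted to $A_d(i)$. Then $P_{d+1}(i)=C_d(i)P_d(i)$.

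Layer $1$ computes $A_1$. The prefix $P_1(i)$ is obtained by selection from $e$, $x_i$, $C_0(i)$ and $A_1(i)$. Each layer $d=2,\dots,m-2$ computes $A_d$ and $P_d$ with two gates.

One gate in layer $m-1$ computes $A_{m-1}$ on the lower half of the positions and $P_{m-1}$ on the upper half. The last rotation brings the lower aggregate to the upper half. One gate in layer $m$ then computes $P_m$ on the upper half and $P_{m-1}=P_m$ on the lower half. The total is $1+2(m-3)+2=2m-3$. ∎

### 5.2 Lanes and active positions

Fix $1\le r<m$, and put
$$N=2^r,\qquad w=\left\lceil\frac{m-r}{2^N-1}\right\rceil,\qquad b_\ell=\max\{r,\ m-(2^\ell-1)w\}\quad(0\le\ell\le N).$$
Then $b_0=m$, $b_1=m-w$ and $b_N=r$. A *group* is a level-$r$ block, and the *lane* of position $i$ is $\ell(i)=i\bmod N$. A position in lane $\ell$ is responsible for the product
$$Q_i=C_{b_\ell-1}(i)\,C_{b_\ell-2}(i)\cdots C_{b_{\ell+1}}(i),$$
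which has at most $2^\ell w$ factors.

For $d\ge r$, the factor $C_d(i)$ is constant on each group. If the group of $i$ starts at $u$, then (1) shows that output $i$ equals
$$Q_uQ_{u+1}\cdots Q_{u+N-1}\,P_r(i). \tag{4}$$

Call $i$ *active at level $d$* if
$$d<b_{\ell(i)}\qquad\text{or}\qquad i_r=i_{r+1}=\dots=i_{d-1}=0 .$$
For $d\le r$ the second condition is vacuous, so every position is active.

**Lemma 11 (Safe retirement).**

*(a) If $d<b_{\ell(i)}$, or if $i$ is active at level $d+1$, then both $i$ and $\pi_d(i)$ are active at level $d$.*

*(b) If some factor of $Q_i$ is a nonempty block, then $i$ is inactive at every level $d\ge b_{\ell(i)}$.*

*Proof.* In (a), position $i$ is clearly active at level $d$, and we may assume $d>r$. Suppose first that $d<b_{\ell(i)}$. If $\pi_d(i)$ is in the same lane as $i$, it is active. Otherwise the carry passed through bits $d,\dots,r$ and left them all zero, so $\pi_d(i)$ is again active.

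In the remaining case, $i_r=\dots=i_d=0$. No carry occurs, so bits $r,\dots,d-1$ of $\pi_d(i)$ are zero.

In (b), the index $i$ has a one among bits $r,\dots,b_{\ell(i)}-1$. Both conditions for activity therefore fail. ∎

### 5.3 Construction, correctness and cost

*Proof of Theorem 1(b).* The circuit has four parts.

**Aggregates.** There is one *main gate* in each layer $d=1,\dots,m-1$. Step $d$ rotates its output, and step $0$ rotates the input. Main gate $d$ computes $A_d(i)$ at all positions active at level $d$. By Lemma 11(a) and induction, both operands are available there. The same lemma shows that position $i$ obtains $C_d(i)$ at step $d$ for every $d<b_{\ell(i)}$.

**Partial products.** Add one *auxiliary gate* to each of the $w-1$ layers $m-w+2,\dots,m$. A position in lane $0$ starts from $C_{m-w}(i)$. For $d=m-w+1,\dots,m-1$, it prepends $C_d(i)$ in the auxiliary gate of layer $d+1$. This produces $Q_i$.

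Now let $i$ be in lane $\ell\ge1$. If all its factors are empty, select $Q_i=e$. Otherwise $b_\ell=m-(2^\ell-1)w\le m-w$, and all its factors are available before layer $b_\ell$. Pad them with identities to a list of length $2^\ell w$.

By Lemma 11(b), the entries of this position in main gates $b_\ell,\dots,m-1$ are unused. Together with the auxiliary gates, they provide
$$(2^\ell-1)w+(w-1)=2^\ell w-1$$
compositions, all in layers $b_\ell$ and later. Use each one to merge two adjacent entries of the list. A layer with two available gates is followed by the auxiliary gate of layer $m$. The list then has at least four entries, so the two merges can be chosen disjoint. Thus every $Q_i$ is ready after layer $m$.

**Prefixes within groups.** Obtain $P_1$ by selection and compute $P_2,\dots,P_r$ in layers $2,\dots,r$. This takes $r-1$ further gates and reuses the rotations already made.

**Combining the lanes.** Apply sibling-copy steps $0,\dots,r-1$ to the vector of the $Q_i$. After $r$ rotations and $r$ compositions, every position has the ordered product of the $Q_i$ over its group. One more composition produces (4).

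The circuit has $m+r$ rotations, depth at most $m+r+1$, and
$$(m-1)+(w-1)+(r-1)+r+1=m+w+2r-2$$
compositions. ∎

*Proof of Corollary 2.* Take $r=\lceil\log_2\log_2m\rceil$. Then $w=1$ and $R+T\le2m+3r-1$. This circuit satisfies both offset restrictions.

Conversely, put $u=R+T-2m$, so that $0\le r\le u$. Theorem 1(c) gives $u+3\ge m\cdot2^{-2^{C(u+1)^4}}$. Hence either $u+3\ge\sqrt m$ or $2^{C(u+1)^4}\ge\frac12\log_2m$. Under either offset restriction, the same holds with $u+1$ in place of $(u+1)^4$. ∎

## 6 Radix-CKKS Instantiation

Our exclusive scans have the same inputs and outputs as the scan of [BMOY26], so they can replace it in carry and borrow propagation. For a fully occupied digit-major packing of $g$ integers, multiply every offset by $g$. This preserves residues modulo $g$ and runs the $g$ scans independently.

With the one-ciphertext carry encoding of [CPL25], count one key switch for each rotation, relinearization and conjugation. The scan then uses $R+2T$ key switches. This count is $5m-2$ in [BMOY26] and $3m+O(\log\log m)$ here. At $m=7$, it falls from $33$ to $29$ at the same depth, and to $26$ with one extra rotation. These figures omit plaintext masks and the modulus levels they consume.

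## 7 Related Work

### 7.1 Parallel-prefix circuits

Ladner and Fischer [LF80] and Snir [Sni86] study size and depth when each scalar gate is charged separately. A packed gate costs the same however many of its slots are useful, which is what retirement exploits. Keeping a block total beside a local prefix is the classical hypercube scan, and the group decomposition in (4) is also standard; see [KRS85].

### 7.2 Message-passing scans

Träff [Trä26] trades communication rounds against operator applications for exclusive scans in natural order. His algorithms use sliding windows, whose shifts are generally not single rotations under bit reversal. Träff and Hunold [TH20] divide vector-valued collectives among parallel lanes. Our lanes divide the factors of a single prefix.

### 7.3 Packed homomorphic scans

The model, the sibling-copy step and the subset-sum description of dependencies come from [BMOY26]. That paper shows that $m$ optimal offsets contain each valuation once. Lemma 4 adds their order, and Proposition 8 treats circuits with more rotations. Zhu et al. [ZJAX26] use a Brent–Kung network for encrypted state-space models, also motivated by the cost of compositions.

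## 8 Conclusion

For generic monoids, a bit-reversed scan with the minimum number of rotations needs exactly $2m-3$ compositions. A few extra rotations remove almost half of that work, but reaching $m+o(m)$ compositions requires an unbounded number of them.

Three questions remain open: whether the constant $4/3$ is optimal for one extra rotation, whether the $\Omega(\log\log m)$ bound holds for arbitrary offsets, and what the trade-off is when the depth must equal $m$.
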